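# The Price of Uncoordinated Participation in Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid federated learning each sample is divided among several clients, so its inner product with the model is stale whenever one of them is absent. We determine what this costs. Suppose the samples form $K$ groups, each divided among $Q\ge2$ clients, and each client is available in a round with a small probability $p$. Let $\kappa$ be the condition number of one group. If the clients of a group are available together, ridge regression takes about $\sqrt\kappa/p$ rounds, as in horizontal federated learning. If they are available independently, we prove that the optimal number of rounds is

$$K^{\frac{Q-2}{4(Q-1)}\pm o(1)}\,\frac{\sqrt\kappa}{p}.$$

Thus two clients per sample are essentially free, three cost a factor $K^{1/8}$, and the cost never exceeds $K^{1/4+o(1)}$. Earlier guarantees give $K^{1/2}$. The lower bound covers every randomized algorithm that reads the data through matrix-vector products. Our algorithm also handles all smooth convex losses, with exponent $1/2-1/Q$.

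## 1 Introduction

Clients in federated learning (FL) come and go on their own schedules. In horizontal FL this does little harm. A client that appears holds complete samples and can compute their gradient at once. Variance-reduced methods exploit this to take many useful steps before every client has been heard from.

Hybrid FL is different because a client holds only some features of its samples. When a patient's record is spread over three hospitals, evaluating a linear model on it requires all three, and the model may change before the last one responds. Overman, Blum, and Klabjan (2024) met this obstacle in analyzing their algorithm HyFDCA. They proved convergence for hybrid data under complete participation. Their theorems for incomplete participation cover only horizontal and vertical data, and they name stale inner products as the reason.

One can always freeze the model until everyone has responded, but this gives up the speedup from variance reduction. The real question is how much of that speedup any algorithm can keep. For ridge regression we answer it with an exact exponent.

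The contributions are the following.

1. We prove that the obstacle is inherent. Independent availability is polynomially slower than coordinated availability with the same participation rate as soon as each sample is divided among three clients. This holds even if the server knows the whole schedule in advance.
2. We give a multilevel algorithm that matches the lower bound for every $Q$, up to subpolynomial and logarithmic factors. It uses complete samples on long time scales and deliberately incomplete inner products on short ones.
3. We extend the algorithm to all smooth convex losses, and by smoothing to the hinge loss. For smooth losses and two clients per sample it matches the horizontal rate.

Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 states the upper and lower bounds. The proofs follow the references.

## 2 Related Work

Algorithms for hybrid data include HyFEM (Zhang et al. 2020), tiered coordinate descent (Das et al. 2021), HyFDCA, and the method of Wu, Liang, and Shi (2026). To our knowledge, no earlier work determines the cost of independent availability in this setting.

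For horizontal data on $K$ clients, accelerated variance reduction needs $\tilde O(\sqrt\kappa)$ passes over the clients (Zhang and Xiao 2017; Allen-Zhu 2017), which is optimal (Woodworth and Srebro 2016). Accelerated gradient descent needs $\tilde O(\sqrt{K\kappa})$ passes. The closest algorithms to ours are the doubly stochastic methods SPD1 (Tan et al. 2018) and DSCOVR (Xiao et al. 2019), which read one random entry or block of the data at a time. In our notation, the worst-case guarantee of accelerated DSCOVR is also $\tilde O(\sqrt{K\kappa})$ passes. The exponent of $K$ was therefore known only to lie between $0$ and $1/2$.

Our algorithm uses the inexact accelerated proximal point method (Frostig et al. 2015; Lin, Mairal, and Harchaoui 2015) and the gradient differences of Johnson and Zhang (2013). Its recursion follows the pattern of preconditioning chains (Spielman and Teng 2014) and nested variance reduction (Zhou, Xu, and Gu 2018). The new element is the choice of a waiting time and an estimator for each level.

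Round lower bounds under complete participation are known for split samples (Arjevani and Shamir 2015) and split features (Chen, Luo, and Zhang 2016). Like ours, they build on the quadratic chain of Nesterov (2004). We hide each link of the chain with masks that cancel only over a full group, in the spirit of additive secret sharing. The links are composed in the full Fock space familiar from free probability (Voiculescu, Dykema, and Nica 1992). Using rotation invariance to reduce adaptive algorithms to Krylov methods is an idea of Chewi et al. (2023); we prove the version that we need.

## 3 The Multilevel Algorithm

We consider the problem

$$\min_w\; P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N l_i(w^Tx_i), \tag{1}$$

with minimizer $w^*$. Each $l_i$ is convex with an $L$-Lipschitz derivative and is known to the clients that hold part of sample $i$. The samples form $K\ge2$ groups and the features form $Q\ge2$ groups. Client $(r,c)$ holds the block $X_{rc}$ of the data matrix, and $w_c$ denotes the weights of feature group $c$. The word *group* alone refers to a sample group and its $Q$ clients.

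Write $X_r=(X_{r1},\dots,X_{rQ})$. All matrix norms are spectral. We fix a number

$$\kappa\ \ge\ \max\Big\{1,\ \frac{L\max_r\|X_r\|^2}{\lambda N}\Big\}. \tag{2}$$

Dividing (1) by $\lambda\kappa$ gives $F(w)+\frac1{2\kappa}\|w\|^2$, where $F=\sum_rF_r$ and each $F_r$ is convex and $1$-smooth. For ridge regression, $F_r(w)=\frac12\|A_rw-b_r\|^2$, where $A$ and $b$ are the rescaled data and labels and $\|A_r\|\le1$.

In round $t$ the server can communicate only with a set $\mathcal K^t$ of available clients. As in HyFDCA, a round may contain several exchanges with that set.

### 3.1 The Solver and Its Estimators

The algorithm recursively minimizes functions of the form

$$f(u)=F(\bar w+u)-F(\bar w)-\langle\nabla F(\bar w),u\rangle+\langle g,u\rangle+\frac\mu2\|u\|^2, \tag{3}$$

where the server knows $\bar w$, $g$ and $\mu$. The gradient is $D(u)+g+\mu u$, where

$$D(u)=\sum_rD_r(u),\qquad D_r(u)=\nabla F_r(\bar w+u)-\nabla F_r(\bar w).$$

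To solve (1), the server waits for every client once to obtain $\nabla F(0)$. It then returns $\hat w=\text{Solve}(0,\nabla F(0),1/\kappa,\epsilon)$. Let $m_0=\exp(\sqrt{\ln K})$.

**Algorithm 1: Solve$(\bar w,g,\mu,\epsilon)$**

1. If $\mu\ge K/\epsilon$, return $-g/\mu$.
2. Set $m=1/\mu$ if $\mu<1$, and $m=m_0$ otherwise. Set $\gamma=m^{-1/2}$, $n=\lceil4\sqrt m\ln(4/\epsilon)\rceil$ and $u_0=z_0=0$.
3. For $t=0,\dots,n-1$:
   - $v_t=(u_t+\gamma z_t)/(1+\gamma)$
   - $\hat D=\text{Estimate}(\bar w,u_t,\mu,\epsilon/64)$
   - $g'=\hat D+g+\mu u_t+(m-1)\mu(u_t-v_t)$
   - $u_{t+1}=u_t+\text{Solve}\big(\bar w+u_t,\ g',\ m\mu,\ 1/(400m)\big)$
   - $z_{t+1}=u_t+(u_{t+1}-u_t)/\gamma$
4. Return $u_n$.

**Algorithm 2: Estimate$(\bar w,u,\mu,\sigma)$**

1. Set $\delta_{\rm group}=(4/(\sigma\mu))^{1/Q}$. Set $\delta_{\rm pair}=\sqrt{8K/\sigma}/\mu$ for ridge regression and $\delta_{\rm pair}=\infty$ otherwise. Let $\delta_0$ be the smaller value.
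2. If $\mu\le1$ or $\delta_0>1/2$, each phase below lasts until every client has appeared. Set $\delta=1$ and use the group rule. Otherwise each phase lasts $\tau=\lceil2\delta_0/p\rceil$ rounds. Set $\delta=1-(1-p)^\tau$ and use the rule that attains $\delta_0$.
3. *Phase 1.* Each client that appears sends $X_{rc}\bar w_c$ and $X_{rc}u_c$.
4. *Phase 2.* At its first appearance, client $(r,c)$ acts as follows.
   - *Group rule.* If the other $Q-1$ clients of its group appeared in Phase 1, it receives the sums of their messages and adds its own products. It sends $\delta^{-Q}$ times block $c$ of $D_r(u)$.
   - *Pair rule.* It receives $s_r=\sum A_{rc'}u_{c'}$, summed over the clients $(r,c')$ that appeared in Phase 1. It sends $\delta^{-2}A_{rc}^Ts_r$.
5. Return $\hat D$, whose block $c$ is the sum of the Phase 2 messages from feature group $c$.

The two rules explain the exponent. Level $\mu$ is visited about $\sqrt{\mu\kappa}$ times. A visit takes about $\mu^{-1/Q}/p$ rounds under the group rule and $\sqrt K/(\mu p)$ rounds under the pair rule. The most expensive level is the one where these two times agree.

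## 4 Convergence Analysis

We compare two participation models in which every client is available equally often.

**Assumption 1 (independent participation).** The events $(r,c)\in\mathcal K^t$ are independent over all clients and rounds, and each has probability $p$.

**Assumption 2 (coordinated participation).** In each round, all clients of a group are available with probability $p$ and all are absent otherwise, independently over groups and rounds.

Under Assumption 2 we modify Algorithm 2 to use $\delta_0=4/(\sigma\mu)$ and a single phase. Each group that appears computes $D_r(u)$ within one round and contributes $D_r(u)/\delta$.

Throughout,

$$\chi(Q)=\frac{Q-2}{4(Q-1)}.$$

### 4.1 Upper Bounds with Incomplete Client Participation

**Theorem 1.** For $\epsilon\in(0,1]$, the output satisfies $\mathbb E[P(\hat w)-P(w^*)]\le\epsilon\,(P(0)-P(w^*))$. The expected number of rounds is at most

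$$K^{o(1)}\,\sqrt\kappa\,\Big(\sqrt K+\frac{K^{a}}{p}\Big)\ln Q\,\ln(2\kappa)\,\ln(4/\epsilon),$$

where the factor $K^{o(1)}$ depends only on $K$, and

- $a=\chi(Q)$ for ridge regression under Assumption 1;
- $a=\frac12-\frac1Q$ for all smooth convex losses under Assumption 1;
- $a=0$ for all smooth convex losses under Assumption 2.

The term $\sqrt{K\kappa}$ is the cost of accelerated gradient descent with complete participation. The algorithm attains that rate whenever $p\ge K^{a-1/2}$.

The theorem also reaches the setting of HyFDCA, with $L_0$-Lipschitz convex losses and $\|x_i\|\le1$. Suppose the groups have equal size and the target error is $\alpha\le L_0^2/(\lambda K)$. Replace each loss by its Moreau envelope with $L=L_0^2/\alpha$, which changes $P$ by at most $\alpha/2$. We may then take $\kappa=L_0^2/(\lambda K\alpha)$. Up to logarithms, error $\alpha$ is reached under Assumption 1 in

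$$K^{o(1)}\frac{L_0}{\sqrt{\lambda\alpha}}\Big(1+\frac1{pK^{1/Q}}\Big)$$

rounds.

### 4.2 A Lower Bound for Independent Participation

**Assumption 3 (access to the data).** The algorithm knows the parameters, the labels and all the sets $\mathcal K^t$ in advance. It learns about $X$ only from products $X_{rc}u$ and $X_{rc}^Tv$, which it may request in round $t$ only if $(r,c)\in\mathcal K^t$. Requests may be randomized and may depend arbitrarily on all earlier answers, including answers from the same round. The total number of requests is at most some finite number $q$.

This covers HyFDCA, DSCOVR, local gradient steps and Algorithm 1. The requests and the output are not required to lie in any span.

**Theorem 2.** Let $K$ exceed an absolute constant. Let $Q\ge2$, $1\le\kappa\le\exp(K^{1/20})$ and $p\le K^{\chi(Q)-1/2}$, and put $\ell=\lceil\log_2(K\kappa)\rceil+6$. For every $q$ there is a distribution over ridge regression problems satisfying (2) with the following property. Under Assumptions 1 and 3, every algorithm that stops within

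$$\frac{K^{\chi(Q)}\sqrt\kappa}{1600\,\ell^3\,p}$$

rounds has $\|\hat w-w^*\|\ge\frac12\|w^*\|>0$ with probability at least $0.9$.

Since $P$ has condition number at most $1+K\kappa$, Theorem 1 gives $\mathbb E\|\hat w-w^*\|^2\le\epsilon(1+K\kappa)\|w^*\|^2$. Applying Markov's inequality to the error and to the running time, we obtain the following.

**Corollary 3.** Let $Q$ and $\kappa$ be at most polynomial in $K$, and let $p\le K^{\chi(Q)-1/2}$. Consider solving ridge regression to relative distance below $1/2$ with probability $0.9$ under Assumption 3. The optimal number of rounds under independent participation is $K^{\chi(Q)\pm o(1)}\sqrt\kappa/p$. If also $p\le K^{-1/2}$, coordinated participation needs only $K^{o(1)}\sqrt\kappa/p$ rounds.

| Exponent of $K$ | $Q=2$ | $Q=3$ | $Q=4$ | $Q\to\infty$ |
|---|---|---|---|---|
| Waiting for all clients | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
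| Smooth convex losses (upper bound) | $0$ | $1/6$ | $1/4$ | $1/2$ |
| Ridge regression (tight) | $0$ | $1/8$ | $1/6$ | $1/4$ |

For general losses and $Q\ge3$, the exponent remains open between the last two rows. The dimension of the hard instances grows exponentially with $q$. Theorem 2 therefore concerns dimension-free guarantees, and does not exclude gains from low dimension or small trace. The results are asymptotic, and we report no experiments.

## 5 Convergence Proofs

For a function $f$ of the form (3), let $u^*$ be its minimizer, $f^*=f(u^*)$ and $\Delta(u)=f(u)-f^*$. Strong convexity gives $\frac\mu2\|u-u^*\|^2\le\Delta(u)$.

**Lemma 4.** Algorithm 2 satisfies $\mathbb E\|\hat D-D(u)\|^2\le\sigma\mu(\Delta(u)+\Delta(0))$. Its expected duration is $O(\ln(KQ)/p)$ if $\mu\le1$, and $O(1+\delta_0\ln(KQ)/p)$ otherwise.

*Proof.* Waiting for every client takes $O(\ln(KQ)/p)$ rounds in expectation and gives $\hat D=D(u)$. The bounds on the duration follow. In the remaining case $\delta_0\le1/2$, so $\delta\ge1-e^{-2\delta_0}\ge\delta_0$.

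For a convex $1$-smooth function, the squared difference of two gradients is at most twice the Bregman divergence. The divergences of the $F_r$ sum to at most that of $f$. Hence $\sum_r\|D_r(u)-D_r(u^*)\|^2\le2\Delta(u)$. Using this at $u$ and at $0$, where $D_r(0)=0$, gives

$$\sum_r\|D_r(u)\|^2\le4(\Delta(u)+\Delta(0)).$$

Under the group rule, each block of $D_r(u)$ is sent with probability $\delta^Q$, independently over $r$. The estimate is unbiased and its variance is at most $\delta^{-Q}\sum_r\|D_r(u)\|^2$. This suffices because $4\delta^{-Q}\le\sigma\mu$. Under Assumption 2 the same argument applies with $\delta$ in place of $\delta^Q$.

Under the pair rule, the contributions of the groups are independent and have means $A_r^TA_ru=D_r(u)$. Since $\|A_{rc}\|\le\|A_r\|\le1$,

$$\mathbb E\|s_r/\delta\|^2\le\|A_ru\|^2+\delta^{-1}\sum_c\|A_{rc}u_c\|^2\le2\delta^{-1}\|u\|^2.$$

The contribution of group $r$ thus has second moment $\delta^{-1}\mathbb E\|A_r^Ts_r/\delta\|^2\le2\delta^{-2}\|u\|^2$. Also $\|u\|^2\le\frac4\mu(\Delta(u)+\Delta(0))$. The total variance is at most $\frac{8K}{\delta^2\mu}(\Delta(u)+\Delta(0))$, and $8K/(\delta^2\mu)\le\sigma\mu$. ∎

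**Lemma 5.** The output $u$ of Algorithm 1 satisfies $\mathbb E\Delta(u)\le\epsilon\Delta(0)$.

*Proof.* We use induction on the recursion, which is finite because $\mu$ grows geometrically while the accuracy stays at $1/(400m_0)$ after the first two levels.

In the base case, convexity of $F$ gives $f^*\ge-\|g\|^2/(2\mu)$. Since $F$ is $K$-smooth,

$$f(-g/\mu)\le-(1-K/\mu)\frac{\|g\|^2}{2\mu}\le(1-K/\mu)f^*.$$

As $f(0)=0$, we get $\Delta(-g/\mu)\le(K/\mu)\Delta(0)\le\epsilon\Delta(0)$.

For the inductive step, define

$$\Psi_t=\Delta(u_t)+\frac\mu2\|z_t-u^*\|^2,\qquad \phi(u)=f(u)+\frac{(m-1)\mu}2\|u-v_t\|^2.$$

Let $\hat u$ minimize $\phi$, and write $\operatorname{gap}(u)=\phi(u)-\phi(\hat u)$. Put $U=u_t-u^*$, $Z=z_t-u^*$ and $\tilde u=(1-\gamma)u_t+\gamma u^*$. Then $\tilde u-v_t=-\gamma(\gamma U+Z)/(1+\gamma)$. Strong convexity of $f$ and convexity of the squared norm give

$$\phi(\tilde u)-f^*\le(1-\gamma)\Delta(u_t)-\frac\mu2\gamma(1-\gamma)\|U\|^2+\frac\mu2(1-\gamma)\big(\gamma\|U\|^2+\|Z\|^2\big)=(1-\gamma)\Psi_t.$$

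Next, $u_{t+1}-\tilde u=\gamma(z_{t+1}-u^*)$, and $\frac{m\mu}2\|u-\hat u\|^2\le\operatorname{gap}(u)$ for all $u$. By Young's inequality and $\phi(\hat u)\ge f^*$,

$$\begin{aligned}\Psi_{t+1}&=\Delta(u_{t+1})+\frac{m\mu}2\|u_{t+1}-\tilde u\|^2\\&\le\phi(\hat u)-f^*+\Big(1+\frac\gamma2\Big)\operatorname{gap}(\tilde u)+\Big(2+\frac2\gamma\Big)\operatorname{gap}(u_{t+1})\\&\le\Big(1-\frac\gamma2\Big)\Psi_t+\frac4\gamma\operatorname{gap}(u_{t+1}).\end{aligned}\tag{4}$$

It remains to bound the last term. Let $\zeta=\hat D-D(u_t)$. Up to a constant and a shift by $u_t$, the recursive call minimizes $\phi+\langle\zeta,\cdot\rangle$. Denote the optimality gap of that function by $\operatorname{gap}'$. For every $u$,

$$|\langle\zeta,u-\hat u\rangle|\le\operatorname{gap}(u)+\frac{\|\zeta\|^2}{2m\mu}.$$

Applying this at $u$ and at the perturbed minimizer gives $\operatorname{gap}'(u)\le2\operatorname{gap}(u)+\|\zeta\|^2/(m\mu)$. By symmetry, the same holds with the two gaps exchanged. Moreover,

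$$\operatorname{gap}(u_t)\le\Delta(u_t)+\frac\mu2\|U-Z\|^2\le3\Psi_t.$$

Condition on the past and apply the induction hypothesis and Lemma 4. This yields

$$\mathbb E\operatorname{gap}(u_{t+1})\le\frac{4\operatorname{gap}(u_t)}{400m}+\frac{2\,\mathbb E\|\zeta\|^2}{m\mu}\le\gamma^2\Big(0.03\,\Psi_t+\frac\epsilon{32}(\Psi_t+\Delta(0))\Big).$$

Substituting in (4) gives $\mathbb E\Psi_{t+1}\le(1-\gamma/4)\,\mathbb E\Psi_t+\epsilon\gamma\Delta(0)/8$. Since $\Psi_0\le2\Delta(0)$,

$$\mathbb E\Psi_n\le2e^{-\gamma n/4}\Delta(0)+\frac\epsilon2\Delta(0)\le\epsilon\Delta(0).\qquad∎$$

### 5.1 Proof of Theorem 1

The accuracy follows from Lemma 5, so we only count rounds. Let $\Lambda=\sqrt\kappa\ln(2\kappa)\ln(4/\epsilon)$. The levels with $\mu\le1$ call Algorithm 2 a total of $O(\sqrt{m_0}\,\Lambda)$ times. Each such call, like the computation of $\nabla F(0)$, costs $O(\ln(KQ)/p)$ expected rounds.

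Every other level that communicates has $\mu=m_0^j<400m_0K$, so $j=O(\sqrt{\ln K})$. It also has $1/\sigma=O(m_0)$. The total number of estimates at this level is at most

$$O(\sqrt{m_0}\,\Lambda)\cdot\big(O(\sqrt{m_0}\ln m_0)\big)^j\le K^{o(1)}\Lambda\sqrt\mu.$$

By Lemma 4, it suffices to show that $\sqrt\mu\,\delta_0\le K^{a+o(1)}$.

Under Assumption 2 we have $\sqrt\mu\,\delta_0=O(m_0)$. Under Assumption 1,

$$\sqrt\mu\,\delta_{\rm group}\le K^{o(1)}\mu^{1/2-1/Q}\le K^{1/2-1/Q+o(1)}.$$

For ridge regression we also have $\sqrt\mu\,\delta_{\rm pair}\le K^{o(1)}\sqrt{K/\mu}$. A minimum is at most a weighted geometric mean, so

$$\min\big\{\mu^{1/2-1/Q},\sqrt{K/\mu}\big\}\le\big(\mu^{1/2-1/Q}\big)^{\frac Q{2(Q-1)}}\big(\sqrt{K/\mu}\big)^{\frac{Q-2}{2(Q-1)}}=K^{\chi(Q)}.$$

Summing over the levels proves the theorem. ∎

### 5.2 Proof of Theorem 2

We first build one link that is hard to cross in a short time window. We then chain the links in an infinite-dimensional instance and bound the progress of algorithms that stay in the span of what they have seen. Finally we pass to finite dimension and arbitrary algorithms.

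**Parameters.** Only the first $d=\min\{Q,\lceil\log_2K\rceil+2\}$ feature groups carry data. The others each have one feature that is identically zero, and we ignore their clients when counting. Set

$$\delta=K^{-\frac1{2(d-1)}},\qquad\nu=K^{2\chi(d)},\qquad\theta=\frac1{16\ell^2\nu}.$$

Then

$$K\delta^d=\nu,\qquad K\delta^2=\nu^2,\qquad1\le\nu\le\sqrt K,\qquad d\le\ell,\qquad\sqrt\nu\ge\tfrac12K^{\chi(Q)}.$$

The hypothesis on $p$ gives $p\le\delta$. The hypotheses on $K$ and $\kappa$ give $K\theta\ge1$.

**One link.** Let $\mathcal G_0$ be the orthogonal sum of $\mathbb R^K$ and the span of two orthonormal vectors $o$ and $\omega$. The vector $o$ plays the role of a known direction, and $\omega$ is the next direction to be found. Define

$$\xi_r=\sqrt\theta\,(\omega-o)+\Big(e_r-\frac1K\mathbf 1\Big),\qquad\Xi_r=\xi_r\xi_r^T.$$

Then $\|\Xi_r\|\le3$ and $\sum_r\xi_r=K\sqrt\theta(\omega-o)$.

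Let $\mathcal G$ be the Hilbert sum of copies of $\mathcal G_0$ indexed by finite strings over the alphabet $[K]\times[d]$. Identify $\mathcal G_0$ with the copy at the empty string, and extend $\Xi_r$ by zero. Let $S_i$ be the isometry that prepends the symbol $i$. Then

$$S_i^TS_{i'}=\mathbb 1[i=i']\,I,\qquad S_i^T\mathcal G_0=0,\qquad\sum_i\|S_i^Ty\|^2\le\|y\|^2. \tag{5}$$

On $\mathbb R^d$, let $B=\mathbf 1\mathbf 1^T-I$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. For $j\in[d]$ define

$$B_j=(I-\mathbf 1e_j^T)^TB\,(I-\mathbf 1e_j^T).$$

The matrix $B_j$ agrees with $B$ outside row and column $j$. It also satisfies $B_j\mathbf 1=0$ and $\|B_j\|\le4d^2$. On $\mathbb R^d\otimes\mathcal G$ define

$$G_r=\tfrac12B\otimes\Xi_r+\sum_{j=1}^dB_j\otimes(S_{rj}+S_{rj}^T)+9d^3\,\Pi\otimes I.$$

This symmetric operator acts on $\mathbf 1\otimes\mathcal G$ as $\frac{d-1}2\Xi_r$. On the orthogonal complement, its first term is $-\frac12\Xi_r$ and its second has norm at most $8d^3$. Hence $0\preceq G_r\preceq17d^3I$. Denote its blocks by $G_{r,cc'}$.

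Given a set $\mathcal S$ of clients, call a group *full* if all $d$ of its clients are in $\mathcal S$. Call it *partial* if at least two but not all are in $\mathcal S$. Let $n_f$ and $n_p$ be the numbers of full and partial groups.

**Lemma 6.** There is a subspace $\mathcal V\subset\mathcal G$ that contains $o$, is invariant under every $G_{r,cc'}$ with $(r,c),(r,c')\in\mathcal S$, and satisfies

$$|\langle\omega,y\rangle|\le\Big(\sqrt{\theta n_f}+\tfrac52\theta\sqrt{n_p}\Big)\|y\|\qquad\text{for all }y\in\mathcal V.$$

*Proof.* For each partial group choose an absent client $(r,j(r))$, and put $\tilde S_{r,j(r)}=S_{r,j(r)}+\frac12\Xi_r$. For all other symbols put $\tilde S_i=S_i$. Let $\mathcal V$ be the smallest subspace that contains $o$ and the $\xi_r$ of the full groups and is invariant under every $\tilde S_i$. By (5), $S_i^T\tilde S_{i'}=\mathbb 1[i=i']I$ and $S_i^T$ kills the generators. So $\mathcal V$ is also invariant under every $S_i^T$.

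To prove invariance under $G_{r,cc'}$, we only need to account for the term in $\Xi_r$.

- In a full group, the range of $\Xi_r$ lies in $\mathcal V$.
- In a partial group, $(B_{j(r)})_{cc'}=B_{cc'}$. So $\frac12\Xi_r$ and $S_{r,j(r)}$ occur only through their sum $\tilde S_{r,j(r)}$.
- In a group with one client in $\mathcal S$, we have $c=c'$ and $B_{cc}=0$.

Now take a unit vector $y\in\mathcal V$. It has the form $v+\sum_i\tilde S_iy_i$, with $v$ in the span of the generators and $y_i\in\mathcal V$. Applying $S_i^T$ shows that $y_i=S_i^Ty$. The component of $y$ in $\mathcal G_0$ is therefore a multiple of $o$ plus $\sum_r\beta_r\xi_r$. Here $\beta_r=0$ unless group $r$ is full or partial, and

$$\beta_r=\tfrac12\langle\xi_r,S_{r,j(r)}^Ty\rangle\qquad\text{for partial }r. \tag{6}$$

Let $\bar\beta=\frac1K\sum_r\beta_r$. Then $\langle\omega,y\rangle=K\sqrt\theta\,\bar\beta$, and the component of $y$ in $\mathbb R^K$ is $\beta-\bar\beta\mathbf 1$. Since $K\theta\ge1$,

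$$|\bar\beta|\le\sqrt\theta,\qquad\|\beta\|^2=\|\beta-\bar\beta\mathbf 1\|^2+\frac{\langle\omega,y\rangle^2}{K\theta}\le1.$$

Let $\psi$ be the supremum of $|\langle\xi_r,y\rangle|$ over partial $r$ and unit $y\in\mathcal V$, with $\psi=0$ if $n_p=0$. It is finite, and (6) gives $|\beta_r|\le\frac\psi2\|S_{r,j(r)}^Ty\|$. From

$$\langle\xi_r,y\rangle=\sqrt\theta\,\langle\omega-o,y\rangle+\beta_r-\bar\beta$$

we get $\psi\le(\sqrt2+1)\sqrt\theta+\psi/2$, and so $\psi\le5\sqrt\theta$. By (5), the sum of $\beta_r^2$ over partial groups is at most $25\theta/4$. Applying Cauchy–Schwarz separately to the full and partial groups in $\langle\omega,y\rangle=\sqrt\theta\sum_r\beta_r$ completes the proof. ∎

**The chain.** Let $\mathcal E=o^\perp\subset\mathcal G$, and let $\pi$ be the projection onto $\mathcal E$. Let $\mathcal F=\bigoplus_{n\ge0}\mathcal E^{\otimes n}$, with unit vector $\Omega=\omega^{\otimes0}$ in degree zero. Define $J:\mathcal F\to\mathcal G\otimes\mathcal F$ by

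$$J\Omega=o\otimes\Omega,\qquad J(\eta\otimes y)=o\otimes(\eta\otimes y)+\eta\otimes y\quad(\eta\in\mathcal E,\ y\in\mathcal F).$$

Then $\|J\|^2\le2$. For an operator $G$ on $\mathcal G$, put $\Gamma(G)=J^T(G\otimes I)J$. Explicitly, $\Gamma(G)\Omega=\langle o,Go\rangle\Omega+\pi Go$, and

$$\Gamma(G)(\eta\otimes y)=\langle o,Go\rangle\,\eta\otimes y+(\pi Go)\otimes\eta\otimes y+\langle o,G\eta\rangle\,y+(\pi G\eta)\otimes y. \tag{7}$$

View a pure tensor as a stack of letters with its top on the left. The four terms keep the stack, push a letter, pop a letter, and rewrite the top letter.

Each of the $d$ feature groups gets the space $\mathcal F$. Let $H_r$ have blocks $\Gamma(G_{r,cc'})/(35d^3)$, so that $0\preceq H_r\preceq\frac{34}{35}I$. Put

$$h=\frac{K\theta(d-1)}{70d^3},\qquad A_r=\begin{pmatrix}H_r^{1/2}\\ \sqrt{h/(Kd)}\,(\mathbf 1\otimes\Omega)^T\end{pmatrix},\qquad b_r=\begin{pmatrix}0\\ \sqrt{h/K}\end{pmatrix}.$$

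Then $\|A_r\|\le1$. Also $\sqrt h\ge\sqrt{K/\nu}/(50\ell^2)\ge4\ell$, where the last step uses the hypotheses on $K$ and $\kappa$.

On the span of $o$ and $\omega$, the operator $\sum_r\Xi_r$ equals $K\theta(\omega-o)(\omega-o)^T$. Hence the vectors $w=d^{-1/2}\mathbf 1\otimes\sum_ns_n\omega^{\otimes n}$ form an invariant subspace of $A^TA$ that contains $A^Tb$. The minimizer lies in this subspace, where the rescaled objective is

$$\frac h2\Big[(s_0-1)^2+\sum_{n\ge0}(s_{n+1}-s_n)^2\Big]+\frac1{2\kappa}\sum_{n\ge0}s_n^2.$$

Thus $w^*$ has coefficients $s_n=z^{n+1}$, where $z\in(0,1)$ solves $(1-z)^2=z/(h\kappa)$. In particular, $z\ge1-1/\sqrt{h\kappa}$.

**Time windows.** Consider the first $W=\lfloor\sqrt{h\kappa}/(4\ell)\rfloor\ge1$ windows of $\lfloor\delta/p\rfloor$ rounds each. Their total length is at least

$$\frac{\sqrt{h\kappa}}{8\ell}\cdot\frac\delta{2p}\ge\frac{\sqrt{\nu\kappa}}{800\ell^3p}\ge\frac{K^{\chi(Q)}\sqrt\kappa}{1600\ell^3p}.$$

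So they cover the run of the algorithm.

A client appears in a given window with probability at most $\delta$. For the set of clients that appear in it, $\mathbb En_f\le\nu$ and $\mathbb En_p\le d^2\nu^2$. By the Chernoff bound, a sum of independent indicators reaches $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. Since $W\le K\kappa$, with probability at least $1-2W2^{-\ell}\ge31/32$ every window has

$$n_f\le\ell\nu,\qquad n_p\le\ell d^2\nu^2.$$

Fix such a schedule. Let $\mathcal V_i$ be the subspace from Lemma 6 for window $i$, and let $\mathcal E_i$ be the closure of $\pi\mathcal V_i$. Note that $\pi\mathcal V_i\subset\mathcal V_i$ because $o\in\mathcal V_i$. By Lemma 6 and the choice of $\theta$, the projection $\omega_i$ of $\omega$ onto $\mathcal E_i$ has norm at most $1/2$.

Call a vector *reachable* if it has the form

$$(A_{r_kc_k}^TA_{r_kc_{k-1}})\cdots(A_{r_1c_1}^TA_{r_1c_0})\,A_{r_0c_0}^Tb_{r_0},$$

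where the owners of the blocks, read from right to left, are available in a nondecreasing sequence of rounds within the $W$ windows. Let $\mathcal R$ be the span of the reachable vectors, each placed in its feature group $c_k$.

**Lemma 7.** $\operatorname{dist}(w^*,\mathcal R)\ge0.74\,\|w^*\|$.

*Proof.* The vector $A_{rc}^Tb_r$ is a multiple of $\Omega$. Each parenthesized factor $A_{rc'}^TA_{rc}$ is a combination of $\Gamma(G_{r,c'c})$ and $\Omega\Omega^T$. By (7), a reachable vector is a linear combination of $\Omega$ and pure tensors $\eta_n\otimes\cdots\otimes\eta_1$ with two properties.

- Each letter is obtained from $o$ by applying maps $\pi G_{r,c'c}$ along a nonempty subsequence of the factors.
- All factors used for $\eta_j$ precede all factors used for $\eta_{j+1}$, because only the top letter can be rewritten.

Consider such a tensor with $n\ge\ell W$. Let $t_i$ be the window in which the last factor used for $\eta_{\ell i}$ ends. Since $t_W\le W$, there is a smallest $i$ with $t_i\le i$. Then either $i=1$ or $t_{i-1}\ge i$. In both cases, every factor used for $\eta_{\ell(i-1)+1},\dots,\eta_{\ell i}$ begins and ends in window $i$. By the invariance in Lemma 6, these $\ell$ letters lie in $\mathcal E_i$.

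The vector $\varphi_i=\omega^{\otimes\ell}-\omega_i^{\otimes\ell}$ is orthogonal to $\mathcal E_i^{\otimes\ell}$. Therefore, for each $n\ge\ell W$, the vector

$$\Phi_n=\omega^{\otimes(n-\ell W)}\otimes\varphi_W\otimes\cdots\otimes\varphi_1$$

is orthogonal to every reachable vector. The $\Phi_n$ are mutually orthogonal, and

$$\langle\Phi_n,\omega^{\otimes n}\rangle=\|\Phi_n\|^2=\prod_{i=1}^W\big(1-\|\omega_i\|^{2\ell}\big)\ge1-W4^{-\ell}\ge1-2^{-12}.$$

Bessel's inequality in each feature group gives

$$\operatorname{dist}(w^*,\mathcal R)^2\ge(1-2^{-12})\sum_{n\ge\ell W}s_n^2=(1-2^{-12})\,z^{2\ell W}\|w^*\|^2.$$

Finally, $z^{\ell W}\ge1-\ell W/\sqrt{h\kappa}\ge3/4$. ∎

**Finite dimension.** We may assume $q\ge1$. Apply all composable products of at most $q$ blocks and transposed blocks to the vectors $b_r$ and $w_c^*$. Let $\mathcal Y_r$ and $\mathcal W_c$ be the spans of the results in sample group $r$ and feature group $c\le d$. Compress each block to these finite-dimensional spaces by orthogonal projection.

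The norms $\|A_r\|$ do not increase, and products of at most $q$ blocks applied to the labels do not change. The vector $Aw^*$ does not change either. Projecting the optimality condition therefore shows that $w^*$ is still the minimizer. From now on $\mathcal R$ includes only reachable vectors with at most $q$ blocks. Lemma 7 continues to hold.

**Arbitrary algorithms.** Choose a large integer $R$. Replace $A_{rc}$ by $A_{rc}\otimes I_R$ and $b_r$ by $b_r\otimes e_1$, so that the minimizer becomes $w^*\otimes e_1$. Draw an independent Haar orthogonal map $U_v$ for each sample or feature group $v$. The hard instance has blocks and labels

$$U_r^T(A_{rc}\otimes I_R)U_c,\qquad U_r^T(b_r\otimes e_1).$$

Multiplying both by $\sqrt{\lambda N\kappa}$ gives a problem of the form (1) that satisfies (2).

Fix the schedule and the random choices of the algorithm. We reveal the maps $U_v$ only as needed. First we reveal $U_r^T(b_r\otimes e_1)$. To answer a request with vector $u$ to block $(r,c)$, we reveal $U_cu$, multiply by $A_{rc}\otimes I_R$, and reveal the image of the result under $U_r^T$. Transposed requests are handled symmetrically. At the end we reveal $U_c\hat w_c$ for every $c$.

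Each step evaluates one map or its inverse at a vector determined by what has already been revealed. By Haar invariance, the maps remain conditionally independent and uniform subject to the revealed values. In particular, when a request or the output has a component orthogonal to all earlier vectors at $v$, its image has a uniform direction orthogonal to the earlier images. We generate this direction by projecting a fresh standard Gaussian vector.

At most $q+1$ Gaussians are needed for each $v$, and we draw them in advance. Regard each as a matrix with $R$ columns, and let $E\subset\mathbb R^R$ be the span of all their rows. The law of $E$ is rotation invariant, and its dimension is bounded independently of $R$. For large $R$, the projection of $e_1$ onto $E^\perp$ thus has norm at least $0.9$ with probability at least $0.99$.

By induction on the requests, every image is a linear combination of labels and Gaussians multiplied by requested blocks in the order of their requests. The blocks act only on the first tensor factor. Writing $\mathcal W$ for the sum of the feature spaces, we conclude that

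$$(U_c\hat w_c)_c\ \in\ \mathcal R\otimes e_1+\mathcal W\otimes E.$$

Projecting onto $\mathcal R^\perp\otimes E^\perp$ and applying Lemma 7 gives

$$\|(U_c\hat w_c)_c-w^*\otimes e_1\|\ge0.74\cdot0.9\,\|w^*\|\ge\tfrac12\|w^*\|.$$

The left side is the error of the algorithm on the rotated instance, whose minimizer has norm $\|w^*\|$. The total failure probability is at most $1/32+0.01<0.1$. ∎
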